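# AN AVERAGING METHOD FOR THE SCALAR SIGN ALGORITHM WITH DISCONTINUOUS STATE-DEPENDENT NOISE: SKEW DIFFUSION LIMITS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the untruncated scalar sign algorithm with a small constant gain and Markov noise whose transition law depends on the iterate. The dependence may be discontinuous; it need only have uniformly bounded $p$-variation on unit intervals for some $p<2$. We assume uniform summability and minorization conditions on the noise, and a stable mean field with power behavior at its root. The tail of the normalized error process then converges to a stationary diffusion, and the invariant laws obey a local limit theorem. A jump of the transition law at the root can add a local time term to the limit, and we compute its coefficient. The limit can thus be non-Gaussian even when the mean field is linear near the root and the asymptotic variance is continuous. The exponent 2 is sharp: for $p=2$, tightness can fail.

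## I. Introduction

Consider the scalar procedure

$$X_{n+1}=X_n-\varepsilon\,\operatorname{sign}[k(X_n)+\xi_n],\qquad \operatorname{sign}0=1, \tag{1.1}$$

where the noise $\xi_n$ is correlated and its dynamics depend on $X_n$. Let $\theta$ be the root of the mean field. Kushner [1, Theorem 3] proved, for a truncated form of (1.1), that the interpolated tail of $(X_n-\theta)/\sqrt\varepsilon$ converges weakly to

$$dU=-GU\,dt+\sigma\,dW. \tag{1.2}$$

The update in (1.1) is discontinuous, but his proof requires the law of the noise to smooth it. The transition law must be continuous in the iterate near $\theta$, and the multi-step sign probabilities must be continuously differentiable in it.

Later work has weakened this smoothness to Lipschitz or Hölder type conditions on the transition law or on the solution of a Poisson equation [2], [3], [4]. Discontinuous updates are allowed in the convergence theory of [5], with a transition law that is still continuous in the iterate. For smooth state dependence the stationary bias is $O(\varepsilon)$ [6].

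More is known when the noise does not depend on the iterate. Zhang and Xie [7] obtain optimal steady-state Gaussian approximations for contractive recursions, and show that a nondifferentiable mean field can give a bias of order $\sqrt\varepsilon$. Quantile recursions with independent data are treated in [8], and scaling limits at flat minima in [9]. We know of no diffusion limit for stochastic approximation in which the law of Markov noise jumps at the root. Such jumps occur when the observed system switches mode according to the sign of its error.

Here we remove continuity altogether. Suppose that the mean step at $\theta\pm y$ is asymptotic to $\mp\varepsilon G_\pm y^\kappa$ as $y\downarrow0$, with $\kappa>0$. Put

$$\Delta=\varepsilon^{\kappa/(1+\kappa)},\qquad U_n^\varepsilon=\varepsilon^{-1/(1+\kappa)}(X_n-\theta),\qquad U^\varepsilon(t)=U^\varepsilon_{n_\varepsilon+\lfloor t/\Delta^2\rfloor}.$$

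The scaling in [1] is the case $\kappa=1$. Under conditions (A1)–(A4) of Section III, and for all sufficiently large starting times $n_\varepsilon$, we show that $U^\varepsilon(\cdot)$ converges to the stationary solution of

$$dU=-G_\pm\operatorname{sign}(U)|U|^\kappa dt+\sigma_\pm\,dW+\beta\,dL. \tag{1.3}$$

The subscript is the sign of $U$, and $L$ is the symmetric local time of $U$ at zero. The regularity condition is finite $p$-variation with $p<2$, so the jumps may be dense.

The coefficient $\beta$ is not determined by the mean field and the variances. In Section V the signs are independent whenever the iterate is held fixed, and yet $\beta\neq0$. The same section shows that $p<2$ cannot be replaced by $p=2$.

Our hypotheses and those of [1] are not nested. We drop continuity, differentiability, symmetry, densities and truncation. We measure variation in the total variation norm, and we add a minorization condition. Once jumps are allowed, that condition cannot simply be omitted (see the Remark in Section III).

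The method treats (1.1) as a nearest-neighbor walk with an internal state. The passage kernels and their recursion are those used by Bolthausen and Goldsheid [10] for walks on a strip. Dolgopyat and Goldsheid [11] obtain limit theorems, including skew Brownian limits, for such walks with bounded potential, starting from a martingale and an invariant measure. Skew limits at an interface also appear in [12], [13], and the use of scale and speed for limits of walks goes back to Stone [14]. Our contribution is to compute the potential of (1.1) for general internal states and $p$-variation dependence, including its jump at $\theta$.

**Outline of the paper.** Section II proves a deterministic averaging theorem. Section III gives the assumptions and a local limit theorem for the invariant law. This implies that, for suitable integers $N_\varepsilon$,

$$\lim_{R\to\infty}\limsup_{\varepsilon\to0}\sup_{n\ge N_\varepsilon}\mathbb P\{|U_n^\varepsilon|\ge R\}=0, \tag{1.4}$$

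which we call tightness. Section IV proves convergence to (1.3). Section V contains the examples.

**A note on skew diffusions.** Given positive numbers $G_\pm,\sigma_\pm,\ell_\pm$, define $s$ by $s(0)=0$ and

$$s'(u)=\frac1{\ell_\pm}\exp\frac{2G_\pm|u|^{1+\kappa}}{(1+\kappa)\sigma_\pm^2}. \tag{1.5}$$

Here and below, $+$ is used for $u\ge0$ and $-$ for $u<0$. Let $a(s(u))=\sigma_\pm s'(u)$. Both $a$ and $1/a$ are locally bounded. Hence $dY=a(Y)dW$ has a nonexplosive weak solution, which is a time-changed Brownian motion and is unique in law. The same holds with absorption at the ends of an interval [15, Section 5.5].

By the solution of (1.3) we mean $U=s^{-1}(Y)$. The Itô–Tanaka formula [16] gives the form (1.3), with

$$\beta=\frac{\ell_+-\ell_-}{\ell_++\ell_-}.$$

The invariant probability density $\varrho$ of $U$ is proportional to the speed density $2/(\sigma_\pm^2s'(u))$.

**A note on $p$-variation.** For a function or sequence $f$ with values in a Banach space, put

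$$V_p(f)=\sup_{t_0<\dots<t_n}\Big(\sum_j\|f(t_{j+1})-f(t_j)\|^p\Big)^{1/p}.$$

If $V_p(f)$ is finite near $\theta$, then the $p$-variation over $(\theta,\theta+\eta]$ tends to zero with $\eta$. Otherwise there would be infinitely many partitions with disjoint ranges and sums bounded below. The same is true on the left, so $f(\theta\pm)$ exist.

**Truncation.** Tightness for the untruncated algorithm is left unresolved in [1], and the proof of stationarity is omitted there. We work with (1.1) itself and prove both under our assumptions.

## II. An Averaging Theorem

**Notation.** The norm $\|\cdot\|$ is the supremum norm for functions, the total variation norm for measures, and the operator norm for kernels. The constants $C,c>0$ may change from line to line and do not depend on $\varepsilon$.

Write $\operatorname{osc}f=\sup f-\inf f$. A Markov kernel $P$ is *contracting*, with ratio $q<1$, if $\operatorname{osc}Pf\le q\operatorname{osc}f$ for all bounded $f$. If $P\ge\delta\nu$ for a probability measure $\nu$, it has ratio $1-\delta$. Replacing $P$ by a Markov kernel $P'$ increases the ratio by at most $\|P-P'\|$. If some power of $P$ is contracting, then $P^n$ converges geometrically to a unique invariant law, this law depends continuously on $P$, and the Poisson equation has a bounded solution for every bounded centered function.

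We use Young's inequality [17]. If $1\le p<2$, the $w_i$ are vectors and the $l_i$ are bounded linear functionals, then

$$\Big|\sum_{i=1}^{n}l_i(w_{i+1}-w_i)-l_1(w_{n+1}-w_1)\Big|\le C_pV_p(l)V_p(w). \tag{2.1}$$

Indeed, deleting an interior index $j$ changes the sum by $(l_j-l_{j-1})(w_{j+1}-w_j)$. Among $N$ interior indices, one has this change at most $N^{-2/p}V_p(l)V_p(w)$ in absolute value. Delete the indices one at a time and sum over $N$.

**Theorem 1.** *Let $\mathcal K,\mathcal Y$ be Banach spaces. Let $\Phi$ and $F$ be smooth maps from a neighborhood of the origin in $\mathcal K\times\mathcal Y$ to $\mathcal Y$ and $\mathbb R$, respectively. Suppose that $\Phi(0,0)=0$ and that $D_y\Phi(0,0)$ has spectral radius less than one. Let $\bar y(K)$ be the solution near zero of $y=\Phi(K,y)$, and put $\bar F(K)=F(K,\bar y(K))$.*

*For $1\le p<2$ there are $\mathcal E_0>0$, $q<1$ and $C$, independent of $n$, with the following property. If $y_i=\Phi(K_i,y_{i-1})$ for $1\le i\le n$, and*

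$$\mathcal E:=\|y_0\|+\max_i\|K_i\|+V_p(K_1,\dots,K_n)\le\mathcal E_0,$$

*then*

$$\|y_i\|\le Cq^i\|y_0\|+C\sum_{j\le i}q^{i-j}\|K_j\|, \tag{2.2}$$

$$\Big|\sum_{i=1}^n[F(K_i,y_{i-1})-\bar F(K_i)]\Big|\le C\mathcal E. \tag{2.3}$$

**Proof.** Choose an equivalent norm in which $\|D_y\Phi(0,0)\|<1$. Near the origin,

$$\|\Phi(K,y)-\Phi(K',y')\|\le q\|y-y'\|+C\|K-K'\|.$$

This gives (2.2) by induction.

Put $K_{n+1}=K_n$, $w_i=\bar y(K_i)$ and $\tilde y_i=y_{i-1}-w_i$. Then

$$\tilde y_{i+1}+(w_{i+1}-w_i)=\Phi(K_i,w_i+\tilde y_i)-\Phi(K_i,w_i). \tag{2.4}$$

Hence $\|\tilde y_{i+1}\|\le q\|\tilde y_i\|+C\|K_{i+1}-K_i\|$. Since $\sum\|K_{i+1}-K_i\|^2\le\mathcal E^2$, it follows that $\sum\|\tilde y_i\|^2\le C\mathcal E^2$.

Let $l_i=D_yF\,(I-D_y\Phi)^{-1}$, evaluated at $(K_i,w_i)$. Both $l_i$ and $w_i$ are bounded Lipschitz functions of $K_i$. Taylor's formula and (2.4) give

$$F(K_i,y_{i-1})-\bar F(K_i)=l_i(\tilde y_i-\tilde y_{i+1})-l_i(w_{i+1}-w_i)+O(\|\tilde y_i\|^2).$$

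The first terms sum to $O(\mathcal E)$, by summation by parts and the Schwarz inequality. The second terms sum to $O(\mathcal E)$ by (2.1). Q.E.D.

## III. Tightness and the Invariant Law of $\{U_n^\varepsilon\}$

**Assumptions.** The noise has a memory variable $z_n$ in a standard Borel space $\mathsf Z$. Given the past, the law of $(\xi_n,z_{n+1})$ depends only on $(X_n,z_n)$. In [1], $z_n$ is the auxiliary variable $\hat\xi_{n-1}$. The kernels for an upward and a downward step are

$$A_x(z,\Gamma)=\mathbb P\{k(x)+\xi_n<0,\ z_{n+1}\in\Gamma\mid X_n=x,\ z_n=z\},$$

$$B_x(z,\Gamma)=\mathbb P\{k(x)+\xi_n\ge0,\ z_{n+1}\in\Gamma\mid X_n=x,\ z_n=z\}.$$

Put $K_x=(A_x,B_x)$, with norm $\|A_x\|+\|B_x\|$. Put also $P_x=A_x+B_x$ and $e_x=A_x1-B_x1$.

**(A1)** There are a function $h$ and a constant $M$ such that $\sum_{n\ge0}|P_x^ne_x(z)-h(x)|\le M$ for all $x,z$.

**(A2)** For every $\eta>0$, $\sup_{|x-\theta|\ge\eta}h(x)\operatorname{sign}(x-\theta)<0$. There are $\kappa,G_\pm>0$ such that $h(\theta\pm y)=\mp(G_\pm+o(1))y^\kappa$ as $y\downarrow0$.

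**(A3)** For some $1\le p<2$, the $p$-variation of $x\mapsto K_x$ on each interval of length one is at most $M$. Write $K_\pm=(A_\pm,B_\pm)=K_{\theta\pm}$. At the root itself, $K_\theta=K_+$.

**(A4)** There are $\delta>0$ and $m\ge1$ such that $B_x1\ge\delta$ for $x\ge\theta$, $A_x1\ge\delta$ for $x<\theta$, and each of the four kernels $A_\pm^m,B_\pm^m$ is bounded below by $\delta$ times some probability measure.

Condition (A1) is the summability condition of [1], on the whole line, and $-h$ is the mean field $\bar g$ used there. Condition (A4) says that a step toward the root is always possible, and that at the root a run of $m$ equal signs can refresh the memory.

**Remark.** Conditions (A1)–(A3) alone do not even bring the iterate to $\theta$. Take $\theta=0$, and let $z_{n+1}$ be the indicator of $\{X_n\ge1\}$. Let the direction of the step have mean $-\frac12\tanh X_n$, except that the step is upward when $X_n<1$ and $z_n=1$. Then (A1)–(A3) hold with $h=-\frac12\tanh$. An iterate started above 1 never falls below $1-\varepsilon$.

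From now on, $\theta=0$.

**The frozen walks.** Let $K=(A,B)$ be either $K_+$ or $K_-$, and omit the subscript for the moment. The frozen walk $(S_n,z_n)$ on $\mathbb Z\times\mathsf Z$ moves up according to $A$ and down according to $B$ at every level.

By (A4), $A1,B1\ge\delta$ and $P^m$ is contracting. Let $\pi$ be the invariant law of $P$. Continuity of invariant laws and (A2) give $\pi e=0$, so $\pi A1=\pi B1=1/2$. Define

$$v=\sum_{n\ge0}P^ne,\qquad \sigma^2=1+2\pi(A-B)v.$$

Thus $\sigma^2$ is the sum of the stationary autocovariances of the signs, as in [1]. Since $v=A(v+1)+B(v-1)$, the sequence $S_n+v(z_n)$ is a martingale.

Start the walk at $(0,z)$. Let $\zeta(z,\cdot)$ and $\hat\zeta(z,\cdot)$ be the laws of the memory on first reaching levels $1$ and $-1$, respectively. Put

$$d=1+\zeta v-v,\qquad \hat d=1+v-\hat\zeta v,\qquad \Lambda=(I-B\zeta)^{-1}B.$$

The inverse exists because $\|B\|\le1-\delta$.

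**Lemma 1.** *Assume (A1)–(A4). For either frozen walk:*

*(a) The two passage times are finite and tight uniformly in $z$. The kernels $\zeta,\hat\zeta$ are contracting with ratio $1-\delta$, and $\zeta=A+B\zeta^2$, $\hat\zeta=B+A\hat\zeta^2$.*

*(b) $\inf d>0$ and $\inf\hat d>0$.*

*(c) $\pi B\zeta=\pi A$, $\pi A\hat\zeta=\pi B$, and $2\pi Bd=2\pi A\hat d=\sigma^2>0$.*

*(d) $\Lambda d=d$, and $\Lambda^n$ converges geometrically in norm to the operator $f\mapsto(2\pi Bf/\sigma^2)d$.*

**Proof.** By symmetry it suffices to treat upward passage. Exit times from a finite interval have geometric tails, uniformly in $z$. Start at $(-j,z)$, where $0\le j<R$, and let $\tau$ be the hitting time of $\{-R,1\}$. Optional stopping gives

$$(R+1)\mathbb P\{S_\tau=-R\}=1+j+\mathbb Ev(z_\tau)-v(z). \tag{3.1}$$

With $j=0$, this proves uniform tightness. Conditioning on the first step gives $\zeta=A+B\zeta^2$. Also $\zeta\ge B^m\zeta^{m+1}$, so (A4) completes the proof of (a).

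For $j=0$, the right side of (3.1) tends to $d(z)$ as $R\to\infty$. The first $j$ steps are downward with probability at least $\delta^j$. Hence (3.1) gives $d\ge\delta^j(1+j-2\|v\|)$, and (b) follows on taking $j$ large.

For (c) we prove an identity which will be used again. Let $(A,B)$ be any pair whose sum is Markov with invariant law $\pi$. Let $\zeta$ be a contracting Markov kernel, with invariant law $\alpha$, such that $(I-B\zeta)\zeta=A$. Put $\nu=\pi A-\pi B\zeta$. Then $\pi(I-B\zeta)=\pi B+\nu$, and multiplying by $\zeta$ gives $\nu\zeta=\nu$. Since $\nu1=\pi e$, we obtain

$$\pi(I-B\zeta)=\pi B+(\pi e)\alpha. \tag{3.2}$$

In the present case $\pi e=0$, so $\pi B\zeta=\pi A$. Therefore $2\pi Bd=1+2\pi(A-B)v=\sigma^2$, which is positive by (b).

Finally,

$$(I-B\zeta)d=A1+Av-v+B\zeta v=Bd,$$

so $\Lambda d=d$. By (3.2), $\pi B\Lambda=\pi B$. The Markov kernel $f\mapsto\Lambda(df)/d$ has a contracting $m$-th power, because $\Lambda\ge B$. Its invariant law is $f\mapsto2\pi B(df)/\sigma^2$. This proves (d). Q.E.D.

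**The interface constants.** Now restore the subscripts. Consider the *two-phase walk*, which uses $K_+$ at levels $i\ge0$ and $K_-$ at levels $i<0$. Its memory at successive upward crossings into level 0 has the contracting kernel $\hat\zeta_+\zeta_-$. Let $\chi$ be the invariant law of this kernel, and define

$$\ell_+=\chi\,\hat d_+,\qquad \ell_-=\chi\,\hat\zeta_+d_-. \tag{3.3}$$

Both numbers are positive. This fixes all the constants in (1.3) and (1.5), and hence the density $\varrho$.

The iterates stay on a lattice. Label it $x_i=x_0+i\varepsilon$ with $0\le x_0<\varepsilon$, and write $X_n=x_{S_n}$ and $K_i=(A_i,B_i)=K_{x_i}$. Put $u_i=\varepsilon^{-1/(1+\kappa)}x_i$, so that $u_{i+1}-u_i=\Delta$. All estimates below are uniform in $x_0$.

**Theorem 2.** *Assume (A1)–(A4). For small $\varepsilon$, the chain $(S_n,z_n)$ has a unique invariant probability $\mu$. If $\mu_i$ is its restriction to level $i$, then for every $j\ge0$,*

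$$\sum_i(1+|u_i|)^j\,\big|\mu_i(\mathsf Z)-\Delta\varrho(u_i)\big|\to0\qquad(\varepsilon\to0). \tag{3.4}$$

*For any initial states, which may depend on $\varepsilon$, there are integers $N_\varepsilon$ such that $U^\varepsilon_{n_\varepsilon}$ converges in law to the density $\varrho$ whenever $n_\varepsilon\ge N_\varepsilon$. In particular, (1.4) holds.*

**Proof. Part 1.** We first bound return times away from the root. Let $\tau_i$ be the hitting time of level $i$. We claim that for each $\eta>0$ and all small $\varepsilon$,

$$\sup_{x_i\ge\eta}\sup_z\mathbb E_{i,z}\tau_{i-1}\le C_\eta. \tag{3.5}$$

The corresponding bound on the left follows by symmetry.

Fix $N$. Let $T_i=\sup_z\mathbb E_{i,z}(\tau_{i-1}\wedge N)$ and $T=\sup_{x_i\ge\eta}T_i$. Conditioning on the first step gives

$$T_i\le1+(1-\delta)(T_{i+1}+T_i),\qquad\text{so}\qquad T_i\le(2/\delta)T_{i+1}. \tag{3.6}$$

Choose $c_0>0$ with $h\le-c_0$ on $[\eta,\infty)$, and put $\gamma=c_0/(2+2M)$. The function $v_x=\sum_n(P_x^ne_x-h(x))$ is bounded by $M$ and satisfies $e_x+P_xv_x-v_x=h(x)$.

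Call a stretch $[j,j+R]$, with $x_j\ge\eta$, *good* if $\|K_l-K_j\|\le\gamma$ throughout it. Start at level $j$ of a good stretch. Until time $R\wedge\tau_{j-1}$, the sequence $S_n+v_{x_j}(z_n)$ has bounded increments with conditional means at most $-c_0/2$. Azuma's inequality gives $\mathbb P\{\tau_{j-1}>n\}\le C_1e^{-c_1n}$ for $n\le R$. After $R$ steps the level is at most $j+R$, so

$$T_j\le C_2+C_1e^{-c_1R}(R+1)T.$$

Choose an integer $J$ with $J\gamma^p>M^p$. Then choose $0=R_0<\dots<R_J$ so that, for $0\le l<J$,

$$(2/\delta)^{R_l}C_1e^{-c_1(R_{l+1}-R_l)}(R_{l+1}-R_l+1)\le\tfrac12.$$

If $\varepsilon R_J\le1$, then by (A3) at least one of the $J$ stretches $[i+R_l,i+R_{l+1}]$ is good. By (3.6), $T_i\le(2/\delta)^{R_J}C_2+T/2$. Take the supremum over $i$ and let $N\to\infty$ to get (3.5).

**Part 2.** Next we define the passage kernels and obtain $\mu$. Choose $\eta_0>0$ such that $A_x1,B_x1\ge\delta/2$ for $|x|\le\eta_0$. For fixed small $\varepsilon$, (3.5) and the argument for (3.6) show that the passage from $i$ to $i+1$ has mean bounded in $z$ whenever $x_i\le\eta_0$. The same is true of the passage from $i$ to $i-1$ whenever $x_i\ge-\eta_0$.

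Let $\zeta_i$ be the Markov kernel giving the memory at the end of the passage from $i$ to $i+1$. Then $\zeta_i=A_i+B_i\zeta_{i-1}\zeta_i$. For $|x_i|\le\eta_0$, write

$$\zeta_i=(I-B_i\zeta_{i-1})^{-1}A_i,\qquad \Lambda_i:=(I-B_i\zeta_{i-1})^{-1}B_i. \tag{3.7}$$

Compare the first $R$ steps of the passage with those of either frozen walk. By Lemma 1(a), there is a function $\omega(R)\to0$ such that

$$\|\zeta_i-\zeta_\pm\|\le\omega(R)+2R\max_{0\le j<R}\|K_{i-j}-K_\pm\|. \tag{3.8}$$

In particular, $\zeta_{-1}$ is contracting for small $\varepsilon$. The memory at successive downward crossings into level $-1$ is therefore a uniformly ergodic chain. The mean time between these crossings is bounded for fixed $\varepsilon$. Thus $(S_n,z_n)$ is positive Harris recurrent and has a unique invariant probability.

The period is two. To see this, start at level 0 and compare the path of $m$ upward steps with the path "up, down, then $m$ upward steps". As $\varepsilon\to0$, their kernels tend to $A_+^m$ and $A_+B_+A_+^m$, which dominate a common nonzero measure. Hence the laws at times $m$ and $m+2$ are not mutually singular.

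By the ergodic theorem for periodic Harris chains [18, Chapter 13], the law at time $n$ approaches, in total variation, the restriction of $2\mu$ to the levels of the appropriate parity.

**Part 3.** We now put (3.7) in the form required by Theorem 1. Fix a side $\pm$, and let $\alpha_\pm$ be the invariant law of $\zeta_\pm$. Note that $\alpha_\pm d_\pm=1$.

Let $\mathcal K$ consist of the pairs $(A,B)$ of bounded operators on the bounded measurable functions with $(A+B)1=1$. Let $\mathcal Y$ consist of the pairs $(\zeta,f)$ of an operator and a function with $\zeta1=1$ and $\alpha_\pm f=1$. These are affine Banach spaces, with origins at $K_\pm$ and $y_\pm=(\zeta_\pm,d_\pm)$. Writing $\Lambda=(I-B\zeta)^{-1}B$, define

$$\Phi(K,\zeta,f)=\Big((I-B\zeta)^{-1}A,\ \frac{\Lambda f}{\alpha_\pm\Lambda f}\Big),\qquad F(K,\zeta,f)=\log(\alpha_\pm\Lambda f).$$

Both maps are smooth near the origin. The values of $\Phi$ lie in $\mathcal Y$ because $(I-B\zeta)1=A1$. By Lemma 1, the origin is a fixed point.

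The derivative of $\Phi$ in $(\zeta,f)$ at the origin is triangular. The $n$-th powers of its diagonal blocks are

$$H\mapsto\Lambda_\pm^nH\zeta_\pm^n\quad(H1=0),\qquad f\mapsto\Lambda_\pm^nf-(\alpha_\pm\Lambda_\pm^nf)d_\pm\quad(\alpha_\pm f=0).$$

Both decay geometrically, by Lemma 1(a) and (d). Hence Theorem 1 applies.

To find $\bar F$, let $K=K_x$ with $x$ near zero on the chosen side, and let $(\zeta,f)=\bar y(K)$. The operator $\zeta$ is a limit of Markov kernels, obtained by iterating $\Phi(K,\cdot)$ from $y_\pm$. It is therefore Markov, and it is contracting because it is close to $\zeta_\pm$.

The fixed point equation gives $Bf=e^{\bar F(K)}(I-B\zeta)f$. Apply the invariant law $\pi$ of $P_x$ and use (3.2):

$$e^{-\bar F(K_x)}=1+h(x)\frac{\alpha f}{\pi Bf}.$$

As $x\to0$ on this side, $\alpha f\to1$ and $\pi Bf\to\sigma_\pm^2/2$. By (A2),

$$\bar F(K_i)=\pm\Big(\frac{2G_\pm}{\sigma_\pm^2}+o(1)\Big)|u_i|^\kappa\Delta\qquad\text{as }x_i\to0. \tag{3.9}$$

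**Part 4.** Fix a small $\eta<\eta_0/2$, and let $[i_-,i_+]$ be the set of levels with $|x_i|\le\eta$. Let $d_{i_-}$ be a positive multiple of $d_-$, and put

$$d_i=\Lambda_id_{i-1},\qquad r_i=\alpha_\pm d_i,\qquad y_i=(\zeta_i,d_i/r_i),$$

using $+$ for $i\ge0$. Choose the multiple so that $r_{-1}=1/\ell_-$. On each side,

$$y_i=\Phi(K_i,y_{i-1}),\qquad \log(r_i/r_{i-1})=F(K_i,y_{i-1}).$$

We show that if $\eta$ is small enough, the following hold for small $\varepsilon$ and $i_-\le i\le i_+$.

(i) We have $cr_i\le d_i\le Cr_i$ and $r_i\ge c\exp(c|u_i|^{1+\kappa})$. Also, $r_i$ is bounded when $u_i$ is bounded.

(ii) All but a bounded number of the $\zeta_i$ are contracting with ratio $1-\delta/2$.

(iii) Uniformly for $u_i$ in compact subsets of $\mathbb R\setminus\{0\}$,

$$\|\zeta_i-\zeta_\pm\|+\|d_i-s'(u_i)d_\pm\|\to0\qquad(\varepsilon\to0).$$

*The left side.* By (3.8), $y_{i_-}$ is as close to $y_-$ as we wish if $\eta$, and then $\varepsilon$, is small. The $p$-variation of $K$ on $[-\eta,0)$ is also small. By (2.2), all the $y_i$ with $i<0$ stay close to $y_-$, and $y_i\to y_-$ uniformly for bounded $u_i<0$.

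Apply (2.3), starting from level $i$. It shows that

$$\log(\ell_-r_i)+\sum_{i<j<0}\bar F(K_j)$$

is bounded, and tends to zero uniformly for bounded $u_i$. By (3.9), minus the displayed sum is asymptotically a Riemann sum for the exponent in (1.5), and it is at least $c|u_i|^{1+\kappa}-C$ throughout. This proves (i)–(iii) on the left.

*Crossing the root.* For each fixed $i\ge-1$, the pair $(\zeta_i,d_i)$ converges as $\varepsilon\to0$ to a pair $(\zeta_i^*,d_i^*)$. These limits satisfy the same recursions with $K_+$ in place of $K_i$, starting from $(\zeta_-,d_-/\ell_-)$ at level $-1$. The $\zeta_i^*$ are the passage kernels of the two-phase walk, so $\zeta_i^*\to\zeta_+$ as $i\to\infty$, by (3.8). We claim that

$$d_i^*\to d_+/\ell_+. \tag{3.10}$$

For any functions $\phi_i$, put $D_i=\zeta_i\phi_{i+1}-\phi_i$. Then (3.7) gives

$$(I-B_i\zeta_{i-1})D_i-B_iD_{i-1}=A_i\phi_{i+1}+B_i\phi_{i-1}-\phi_i. \tag{3.11}$$

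Thus $D_i=\Lambda_iD_{i-1}$ exactly when $\phi$ is harmonic at level $i$. The same identity holds for the two-phase walk.

By (3.3), the right side of the equation

$$\psi-\hat\zeta_+\zeta_-\psi=\hat d_+/\ell_+-\hat\zeta_+d_-/\ell_-$$

has mean zero under $\chi$, so there is a bounded solution $\psi$. Define $\phi^*_{-1}=\zeta_-\psi-d_-/\ell_-$ and, for $i\ge-1$,

$$\phi_i^*=\frac{i+v_+}{\ell_+}+\hat\zeta_+^{\,i+1}\Big[\phi_{-1}^*-\frac{v_+-1}{\ell_+}\Big].$$

The equation for $\psi$ says that $\phi_0^*=\psi$. Hence $\zeta_-\phi_0^*-\phi_{-1}^*=d_-/\ell_-$. Since $\hat\zeta_+=B_++A_+\hat\zeta_+^2$, the function $\phi^*$ is harmonic at every level $i\ge0$.

By (3.11), $d_i^*=\zeta_i^*\phi_{i+1}^*-\phi_i^*$. The last term in the formula for $\phi_i^*$ converges uniformly to a constant. Therefore $d_i^*\to(1+\zeta_+v_+-v_+)/\ell_+$, which is (3.10).

*The right side.* For a large fixed $R$ and small $\varepsilon$, $y_R$ is close to $y_+$. Apply Theorem 1 from level $R$. The $y_i$ with $i\ge R$ stay close to $y_+$, and converge to it uniformly for $u_i$ in compact subsets of $(0,\infty)$. Moreover,

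$$\Big|\log\frac{r_i}{r_R}-\sum_{R<j\le i}\bar F(K_j)\Big|\le C\big(\|y_R-y_+\|+V_p(K|_{[0,x_i]})\big).$$

With $R$ fixed, this and (3.9) give (i) and (ii) for $i\ge R$. For $0\le i<R$, (i) follows from $\delta/2\le\Lambda_i1\le2/\delta$. To obtain (iii), let $\varepsilon\to0$ and then $R\to\infty$, and use (3.10).

**Part 5.** It remains to read off the invariant law. Let $g_i=\mu_{i+1}B_{i+1}$ be the stationary flow into level $i$ from above. In the stationary chain, each arrival at $i+1$ from below ends a passage which began with an arrival at $i$ from above. Hence $\mu_iA_i=g_i\zeta_i$ for $x_i\le\eta_0$, and

$$\mu_i=g_{i-1}\zeta_{i-1}+g_i=\mu_iB_i\zeta_{i-1}+g_i.$$

For $i_-\le i\le i_+$ it follows that

$$g_{i-1}=g_i\Lambda_i,\qquad \mu_i(\mathsf Z)=g_{i-1}1+g_i1\le Cg_i1.$$

Therefore $w_\varepsilon=g_id_i$ does not depend on $i$ in this range. By (i),

$$\mu_i(\mathsf Z)\le Cw_\varepsilon\exp(-c|u_i|^{1+\kappa}). \tag{3.12}$$

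Let $u_i$ lie in a compact subset of $\mathbb R\setminus\{0\}$. For fixed $n$, we have $g_i1=g_{i+n}\Lambda_{i+n}\cdots\Lambda_{i+1}1$. By (iii), the product of kernels tends to $\Lambda_\pm^n$ as $\varepsilon\to0$. By Lemma 1(d), $\Lambda_\pm^n1\to d_\pm/\sigma_\pm^2$ as $n\to\infty$. Using (iii) once more, together with $g_{i+n}1\le Cw_\varepsilon$, we obtain uniformly

$$\mu_i(\mathsf Z)=w_\varepsilon\Big(\frac2{\sigma_\pm^2s'(u_i)}+o(1)\Big). \tag{3.13}$$

For $i\ge i_+$, let $t_i$ be the mass of $\mu$ above level $i$. It equals the upward flow from $i$, weighted by the mean return time. Thus (3.5) gives

$$t_i\le C\mu_i(\mathsf Z)=C(t_{i-1}-t_i),$$

so $t_i$ decays geometrically. By (3.12) at $i_+$,

$$\sum_{i>i_+}(1+|u_i|)^j\mu_i(\mathsf Z)=o(w_\varepsilon).$$

The left tail is treated in the same way.

Since $\mu$ has mass one, (3.12), (3.13) and dominated convergence show that $\Delta/w_\varepsilon$ tends to the integral of the speed density. They then give (3.4).

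Finally, the restrictions of $2\mu$ to the even and odd levels are carried into each other by one step, which moves $U_n^\varepsilon$ by $\Delta$. Their average is $\mu$, so under either of them $U_n^\varepsilon$ converges in law to $\varrho$. By Part 2, we can choose $N_\varepsilon$ so that for $n\ge N_\varepsilon$ the law at time $n$ is within $\varepsilon$ of one of these restrictions. Q.E.D.

## IV. The Limit Theorem

**Theorem 3.** *Assume (A1)–(A4). Let $U(\cdot)$ be the diffusion (1.3), with $\beta=(\ell_+-\ell_-)/(\ell_++\ell_-)$ and $\ell_\pm$ given by (3.3).*

*(a) Let $n_\varepsilon=0$ and $U_0^\varepsilon\to u$, with arbitrary initial memory states. Then $U^\varepsilon(\cdot)$ converges weakly in $D[0,\infty)$ to $U(\cdot)$ started at $u$.*

*(b) For arbitrary initial states, let $N_\varepsilon$ be as in Theorem 2 and let $n_\varepsilon\ge N_\varepsilon$. Then $U^\varepsilon(\cdot)$ converges weakly to the stationary version of $U(\cdot)$.*

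*(c) If $K_+=K_-$, then $\sigma_+=\sigma_-$ and $\beta=0$. If also $\kappa=1$ and $G_+=G_-$, the limit is (1.2).*

**Proof. Part 1.** We construct an exact martingale. Fix $R>|u|$ and consider the levels with $|u_i|\le R+2$. Put $\phi_i=0$ at the highest of these, and define the others by

$$\phi_i=\zeta_i\phi_{i+1}-d_i. \tag{4.1}$$

By (3.11), $\phi$ is harmonic at the interior levels. By (i) and (ii) of Section III, $\operatorname{osc}\phi_i\le C$. Hence $|\phi_{i+1}(z')-\phi_i(z)|\le C$ for all $z,z'$.

Put $\psi_i=\phi_i-s'(u_i)v_\pm$, and fix $\gamma>0$. By (iii), uniformly for $\gamma/2\le|u_i|\le R+3/2$,

$$\psi_i=\zeta_i\psi_{i+1}-s'(u_i)+o(1).$$

Iterating and using (ii), we get $\operatorname{osc}\psi_i\to0$ uniformly for $\gamma\le|u_i|\le R+1$. In that range, therefore,

$$\phi_{i+j}(z')-\phi_i(z)=s'(u_i)[j+v_\pm(z')-v_\pm(z)]+o(1),\qquad j\in\{-1,1\}. \tag{4.2}$$

Fix $z_*\in\mathsf Z$. Sum (4.2) with $z=z'$, use the bound on the increments for $|u_i|<\gamma$, and let $\gamma\to0$. Uniformly in $z$ and in $|u_i|\le R+1$,

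$$\Delta[\phi_i(z)-\phi_0(z_*)]=s(u_i)+o(1). \tag{4.3}$$

Let $\tau^\varepsilon$ be the first time that $|U^\varepsilon(t)|\ge R$. Put

$$Y^\varepsilon(t)=\Delta[\phi_{S_n}(z_n)-\phi_0(z_*)],\qquad n=\lfloor(t\wedge\tau^\varepsilon)/\Delta^2\rfloor.$$

This is a bounded martingale, with jumps $O(\Delta)$ at times spaced $\Delta^2$ apart. By Burkholder's inequality, the family $\{Y^\varepsilon(\cdot)\}$ is tight and its limits are continuous. By (4.3), $Y^\varepsilon(t)-s(U^\varepsilon(t\wedge\tau^\varepsilon))\to0$ uniformly.

**Part 2.** We show that little time is spent near zero. Since $d_i\ge c$ and $\operatorname{osc}\phi_i\le C$, iteration of (4.1) gives a fixed integer $J$ such that

$$\inf\phi_{i+J}\ge\sup\phi_i+1\qquad(|u_i|<R).$$

From level $i$, the next $J$ steps are upward with probability at least $(\delta/2)^J$. The range of $\phi$ is $O(1/\Delta)$. By optional stopping, the probability of then exiting before returning to level $i$ is at least $c\Delta$.

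The mean number of visits to each level before exit is therefore $O(1/\Delta)$. Consequently,

$$\mathbb E\int_0^{\tau^\varepsilon}1\{|U^\varepsilon(t)|\le\gamma\}\,dt\le C(\gamma+\Delta). \tag{4.4}$$

**Part 3.** Next we average the variance. For the frozen walks, let

$$Q_\pm(z)=\mathbb E_z[S_1-S_0+v_\pm(z_1)-v_\pm(z)]^2.$$

The conditional mean of $S_1-S_0+v_\pm(z_1)$ is $v_\pm(z)$. Hence

$$\pi_\pm Q_\pm=1+2\pi_\pm(A_\pm-B_\pm)v_\pm=\sigma_\pm^2.$$

By (4.2), before exit and while $|U_n^\varepsilon|\ge\gamma$, the conditional variance of an increment of $Y^\varepsilon$ is

$$\Delta^2[s'(U_n^\varepsilon)^2Q_\pm(z_n)+o(1)].$$

Let $\psi$ be a bounded solution of $\psi-P_+\psi=Q_+-\sigma_+^2$, and let $f$ be continuous with compact support in $(0,\infty)$. For fixed $t$, consider

$$\Delta^2\sum_{n<(t\wedge\tau^\varepsilon)/\Delta^2}f(U_n^\varepsilon)[\psi(z_n)-P_+\psi(z_n)].$$

Replacing $P_+$ by $P_{X_n}$ changes this by $o(1)$. Replacing $P_{X_n}\psi(z_n)$ by $\psi(z_{n+1})$ then adds a martingale of variance $O(\Delta^2)$. The resulting sum tends to zero by summation by parts and the uniform continuity of $f$.

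The same argument applies on the left. Together with (4.4), it gives

$$\mathbb E\Big|\langle Y^\varepsilon\rangle(t)-\int_0^{t\wedge\tau^\varepsilon}a^2\big(s(U^\varepsilon(r))\big)\,dr\Big|\to0. \tag{4.5}$$

**Part 4.** Let $(Y,\tau)$ be a weak limit point of $(Y^\varepsilon,\tau^\varepsilon)$, allowing $\tau=\infty$. Then $Y$ is a continuous martingale in $[s(-R),s(R)]$, started at $s(u)$.

By (4.4) and Fatou's lemma, $Y$ spends no time at zero before $\tau$. This is the only possible discontinuity of $a$, so (4.5) yields

$$\langle Y\rangle(t)=\int_0^{t\wedge\tau}a^2(Y(r))\,dr.$$

If $\tau<\infty$, then $Y(\tau)$ is an endpoint of the interval. A martingale confined to an interval is constant after it reaches an endpoint. Thus $Y$ is the solution of $dY=a(Y)dW$ absorbed at the endpoints, and its law is unique.

It follows that the stopped process $U^\varepsilon(\cdot\wedge\tau^\varepsilon)$ converges to $U$ stopped at $\pm R$. Since $U$ does not explode, letting $R\to\infty$ proves (a).

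Part (a) holds for every convergent family of initial points and for all memory states. Conditioning on the state at time $n_\varepsilon$ and using Theorem 2 therefore proves (b).

If $K_+=K_-$, Lemma 1(c) gives $\chi=2\pi A$ and $\ell_+=\ell_-=\sigma^2$. This proves (c). Q.E.D.

**Remark.** Part (a) is local, so it also holds when (1.1) is truncated to a fixed interval with $\theta$ in its interior.

**Remark.** Suppose that $\kappa=1$, $G_\pm=G$ and $\sigma_\pm=\sigma$, so that the coefficients of (1.2) are unambiguous. Then $\varrho$ is the $N(0,\sigma^2/2G)$ density multiplied by $1+\beta$ on the right and by $1-\beta$ on the left. By (3.4), the stationary bias is

$$\mathbb E_\mu X_n-\theta=\beta\sigma\sqrt{\frac{\varepsilon}{\pi G}}+o(\sqrt\varepsilon).$$

## V. An Example, and Sharpness of the Exponent

Let $k(x)=\max(-\frac14,\min(x,\frac14))$, and let $b(\cdot),c(\cdot)$ be functions bounded in absolute value by $\frac14$. The memory is $z_n=(z_n',z_n'')\in\{-1,1\}^2$. Put

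$$\xi_n=\upsilon_n-c(X_n)z_n'[z_n''-b(X_n)], \tag{5.1}$$

where the $\upsilon_n$ are independent and uniform on $[-1,1]$. Let $z_{n+1}'$ be the direction of the step from $X_n$ to $X_{n+1}$. Let $z_{n+1}''$ be a fresh coin with mean $b(X_n)$, conditionally independent of that step.

Here $e_x(z)=-k(x)+c(x)z'[z''-b(x)]$ and $P_xe_x=-k(x)$. If the iterate is held at $x$, the steps after the first are independent with mean $-k(x)$, whatever $b$ and $c$ may be.

Conditions (A1) and (A2) hold with $h=-k$ and $\kappa=G_\pm=1$. The kernels $A_x$ and $B_x$ are uniformly minorized in one step. Moreover, $K_x$ is a Lipschitz function of $(k(x),b(x),c(x))$. Whenever the one-sided limits at zero exist, (A4) holds and $\sigma_\pm=1$.

**Theorem 4.** *Consider (1.1) with the noise (5.1).*

*(a) Let $c$ be constant, and let $b=b_+$ on $[0,\infty)$ and $b=b_-$ on $(-\infty,0)$. Then (A1)–(A4) hold, and the limit in Theorem 3 is*

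$$dU=-U\,dt+dW+c(b_--b_+)\,dL.$$

*(b) There are continuous functions $b,c$ such that (A1), (A2) and (A4) hold, (A3) holds with $p=2$, and (1.4) fails for $X_0=0$ and every choice of $N_\varepsilon$.*

**Proof. Part 1.** In case (a), $v_\pm(z)=cz'(z''-b_\pm)$. Under $\zeta_-$, we have $z'=1$ and $z''$ has mean $b_-$. Under $\hat\zeta_+$, we have $z'=-1$ and $z''$ has mean $b_+$. Formula (3.3) gives $\ell_\pm=1\pm c(b_--b_+)$, which proves (a).

**Part 2.** For (b), note that Parts 1 and 2 of the proof of Theorem 2 need only $p<\infty$. For the functions constructed below, the invariant law therefore exists, and the law at time $n$ approaches a measure bounded by $2\mu$.

Let $f_i$ be the stationary probability of a step from $i$ to $i+1$. It equals that of the reverse step, and $\mu_i(\mathsf Z)=f_{i-1}+f_i$. Write $k_i,b_i,c_i$ for the values at $x_i$. An arrival at $i$ from below has coin mean $b_{i-1}$, and an arrival from above has coin mean $b_{i+1}$. Balancing the flows gives

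$$\frac{f_i}{f_{i-1}}=\frac{1-k_i-c_i(b_i-b_{i-1})}{1+k_i+c_i(b_{i+1}-b_i)}. \tag{5.2}$$

We use the lacunary loops familiar from the failure of Young's inequality at $p=2$ [17]:

$$w_J(t)=\sum_{j=1}^J2^{-j/2}\big(e^{2\pi\mathrm i2^jt}-1\big),\qquad 0\le t\le1.$$

They vanish at both endpoints, and

$$|w_J(t)-w_J(t')|\le\sum_j2^{-j/2}\min(2,\,2\pi2^j|t-t'|)\le C|t-t'|^{1/2}.$$

Thus $V_2(w_J)\le C$ uniformly in $J$. Orthogonality gives $\int_0^1\operatorname{Im}w_J\,d\operatorname{Re}w_J=-\pi J$.

For $l\ge l_0$ and integers $D_l$ to be chosen, put $\varepsilon_l=D_l^{-2}$ and

$$b(x)+\mathrm i\,c(x)=2^{-l}w_{8^l}(D_lx-l)\qquad\text{on }[l/D_l,(l+1)/D_l].$$

Set $b=c=0$ elsewhere. Require that $(l+3)/D_l<\frac14$, and that $(l+3)/D_l<\varepsilon_{l-1}$ for $l>l_0$. The intervals are then disjoint. The functions $b,c$ are continuous and have 2-variation at most $C\sum_l2^{-l}$. They are bounded by $\frac14$ if $l_0$ is large.

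Take $\varepsilon=\varepsilon_l$ and $X_0=0$. All later loops lie in $(0,\varepsilon_l)$ and miss the lattice. All earlier loops lie beyond $u=l+3$. In the variable $u=D_lx$, the remaining loop is a Lipschitz function which does not depend on $D_l$.

Take logarithms in (5.2) and sum. As $D_l\to\infty$ with $l$ fixed, uniformly for $|u_i|\le l+2$,

$$\log(f_i/f_0)=-u_i^2-2\int_0^{x_i}c\,db+o(1).$$

Choose the $D_l$ successively, so large that this error is at most one. The integral is zero for $u_i\le l$, and equals $-\pi2^l$ for $l+1\le u_i\le l+2$. Comparing the masses of these two ranges gives

$$\mu\{|u|\le l-1\}\le Cl\exp\{(l+2)^2-2\pi2^l\}\to0.$$

Hence, for every $R$, $\liminf_{n\to\infty}\mathbb P\{|U_n^{\varepsilon_l}|\ge R\}\to1$ as $l\to\infty$. So (1.4) fails. Q.E.D.
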